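# Continuous Counterfactual Fairness Is Basically Mountain Climbing

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness guarantee is only as credible as the model behind it. Rosenblatt and Witter observed that a predictor with demographic parity is counterfactually fair in a causal model built for the purpose. We ask whether that model can be continuous, as a Gaussian latent variable fed through a neural network is. In general it cannot. We give an exact formula for the counterfactual unfairness that no continuous model can explain away. The only obstruction is a hill of one group's predictions matched with a valley of another's. The unfairness is at most half the range of the predictor, and this bound is sharp. We then study the order-preserving repair of an unfair score. For any fixed score, its worst-case unfairness over populations is either 0 or 50 percentile points, and we characterize the two cases. Exempting a few individuals removes the obstruction slowly: with $L$-Lipschitz structural equations, the smallest exempt fraction is $\Theta(1/L)$. Finally, detecting the obstruction among many groups is NP-hard, even with one feature.

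## 1 Introduction

An institution that scores people may be asked to show that its scores do not depend unfairly on race or gender. Demographic parity compares the score distributions of the protected groups and can be checked from data. Counterfactual fairness (Kusner et al. 2017) compares each person's score with the score they would have received in another group. It can only be checked against a causal model, which the data do not determine.

Rosenblatt and Witter (2023) showed how much rests on the choice of model. If the owner of a predictor may choose it, demographic parity is enough for counterfactual fairness. One declares that people in different groups who receive the same prediction are versions of each other.

Many model classes used in practice do not offer this freedom. In Gaussian additive noise models, causal normalizing flows and variational autoencoders with continuous outputs, the latent variables range over a connected space and the features depend on them continuously. Any individual can then be deformed gradually into any other. If the predictor is fair, all counterfactual versions of the individual receive equal predictions throughout the deformation. They are like climbers on different mountains who must stay at the same altitude. We determine what this requirement adds to demographic parity.

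### Preliminaries and Notation

The protected attribute $A$ takes $k\ge2$ values, each with positive probability. The remaining attributes $X$ lie in $\mathcal X=[0,1]^d$. Their law $\mu_a$ in group $a$ has a continuous positive density, and we call $(\mu_a)_a$ the *population*. A predictor is $\hat Y=f_A(X)$, where each $f_a:\mathcal X\to\mathbb R$ is continuous. Open sets and boundaries are taken relative to the cube in question.

We write $\mathbf x=(x_a)_a\in\mathcal X^k$ for a tuple with one feature vector per group. Its *spread* is
$$\Delta(\mathbf x)=\max_a f_a(x_a)-\min_a f_a(x_a).$$
A *coupling* is a probability law on $\mathcal X^k$ with marginals $\mu_a$. The couplings form a weakly compact set.

A *causal model* consists of a latent variable $U$, independent of $A$, and maps $g_a$ with $g_a(U)\sim\mu_a$. The observed features are $X=g_A(U)$, so $U$ includes all noise terms. The tuple $G(u)=(g_a(u))_a$ lists the counterfactual versions of individual $u$, and the law of $G(U)$ is a coupling. The counterfactual prediction is $\hat Y_{A\gets a}(u)=f_a(g_a(u))$.

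### Fairness Definitions

**Definition 1 (Demographic Parity).** A predictor satisfies demographic parity if the law of $f_a$ under $\mu_a$ is the same for all $a$.

The range of each $f_a$ is then the support of this common law. Throughout, we consider nonconstant predictors with demographic parity, rescaled so that this range is $[0,1]$.

**Definition 2 (Counterfactual Fairness).** A predictor is *$\epsilon$-fair* in a causal model if $\Delta(G(U))\le\epsilon$ almost surely. It is *counterfactually fair* if it is $0$-fair.

This is the $(\epsilon,0)$-approximate counterfactual fairness of Russell et al. (2017), required for almost every observation. For $\epsilon=0$ it agrees with the definition of Kusner et al. Indeed, the factual prediction is constant given $(X,A)$, so a counterfactual prediction has the same conditional law only if it equals that constant.

**Definition 3 (Continuous Model and Counterfactual Gap).** A causal model is *continuous* if $U$ has full support on a connected metric space and every $g_a$ is continuous. The *counterfactual gap* $\epsilon^*$ of a predictor is the infimum of those $\epsilon$ for which it is $\epsilon$-fair in some continuous model.

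Demographic parity always provides a *parity coupling*. Draw $y$ from the common law of the predictions, and then draw each $x_a$ from $\mu_a$ conditioned on $f_a=y$. Taking this tuple as $U$ makes the predictor counterfactually fair. This is Theorem 4 of Rosenblatt and Witter in our notation. The support of this $U$, however, may be disconnected.

### Our Contributions

Our first question is:

> Is a predictor with demographic parity counterfactually fair in some *continuous* causal model?

A predictor with four linear pieces already has $\epsilon^*\ge1/3$. Our main result, Theorem 8, expresses $\epsilon^*$ for every predictor as the value of a transport problem whose cost is read off from hills and valleys. The lower bound holds for every connected latent space. The upper bound uses $kd+1$ Gaussian latent variables and an explicit construction.

Rosenblatt and Witter also propose that a fair predictor should preserve the order of an unfair score within each group. This leads to a second question:

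> For which scores can order be preserved without a counterfactual gap?

Theorem 9 gives a complete answer. Linear and monotone scores are always safe, while one interaction term can produce a gap arbitrarily close to 50 percentile points.

**Outline**

- Section 2 identifies the obstruction and proves that there is no other.
- Section 3 applies the formula to order-preserving algorithms, to models that exempt a few individuals, and to audits of many groups.

### Related Work

The link between the two fairness notions is discussed by Kusner et al. (2017), Fawkes, Evans and Sejdinovic (2022), and Anthis and Veitch (2023). The closest work to ours is that of Rosenblatt and Witter and the reply by Silva (2024). Silva shows that a predictor with demographic parity can be unfair in *some* model compatible with the data. We characterize the predictors that are unfair by a positive margin in *every* continuous one.

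Counterfactuals are treated as couplings by Black, Yeom and Fredrikson (2020) and De Lara et al. (2024). Generali Lince et al. (2026) use transport for counterfactually fair regression. To our knowledge, earlier work does not ask whether a fair coupling can be generated continuously.

Our main tool is the classical mountain climbing theorem (Whittaker 1966; Goodman, Pach and Yap 1989). The growing interval in Lemma 6 is similar in spirit to the analysis of the one-dimensional weak Fréchet distance by Buchin, Ophelders and Speckmann (2019). Those problems involve no probability distributions. Schoenfeld (1975) realizes measures by space-filling curves, whereas Lemma 7 gives Lipschitz maps when the densities are Lipschitz. Our use of Gaussian isoperimetry follows work on generative models with disconnected targets (Tanielian et al. 2020; Salmona et al. 2022). Here every group has connected support, and it is the fairness constraint that disconnects the target. Our hardness proof encodes a marginal consistency problem, a type known to be NP-hard (Pitowsky 1991).

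## 2 Counterfactual Fairness Is Mountain Climbing

Suppose one climber stands on a low hill and another stands in a high valley. The first can only leave by descending, and the second can only leave by ascending. If neither can accompany the other far enough, both are stuck.

**Definition 4 (Hills, Valleys and Traps).** Let $f$ be continuous on $\mathcal X$, and let $l$ and $h$ lie in its range. A *hill* with *base* $l$ is a connected component $H$ of $\{f>l\}$, and its *top* is $t=\sup_H f$. A *valley* with *rim* $h$ is a connected component $V$ of $\{f<h\}$, and its *floor* is $v=\inf_V f$.

A hill $H$ of $f_a$ and a valley $V$ of $f_b$, with $a\ne b$, form the *trap*
$$W=\{\mathbf x: x_a\in H,\ x_b\in V\},\qquad \operatorname{depth}(W)=\min(v-l,\ h-t).$$
The *cost* $c(\mathbf x)$ is the supremum of $\Delta(\mathbf x)$ and the depths of all traps containing $\mathbf x$.

Traps are open, so $\{c>\epsilon\}$ is open for every $\epsilon$.

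**Lemma 5.** *On the boundary of a trap $W$ we have $\Delta\ge\operatorname{depth}(W)$. If the depth is positive, then $\mu_a(H)<1$. Consequently, if a predictor is $\epsilon$-fair in a continuous model, then $c(G(u))\le\epsilon$ for every $u$.*

*Proof.* A boundary point has $x_a\in\overline H$ and $x_b\in\overline V$, so $f_a(x_a)\le t$ and $f_b(x_b)\ge v$. Also either $x_a\notin H$, in which case $f_a(x_a)=l$, or $x_b\notin V$, in which case $f_b(x_b)=h$. Thus $f_b(x_b)-f_a(x_a)$ is at least the depth. If the depth is positive, then $t<h\le1$, so $H$ misses the nonempty open set $\{f_a>t\}$.

Now suppose the predictor is $\epsilon$-fair in a continuous model. By continuity and full support, $\Delta(G(u))\le\epsilon$ for every $u$. The image of $G$ is therefore a connected set that misses the boundary of every trap deeper than $\epsilon$. If it met such a trap, it would lie inside it, giving $\mu_a(H)=1$. ∎

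**Example.** Let $X$ be uniform on $[0,1]$ in each of two groups. Let $f_0$ interpolate linearly between
$$(0,0),\quad(\tfrac3{10},\tfrac23),\quad(\tfrac35,0),\quad(\tfrac23,\tfrac23),\quad(1,1),$$
and let $f_1=1-f_0$. The first three pieces of $f_0$ contribute densities $0.45$, $0.45$ and $0.1$ on $(0,\frac23)$, and the last contributes density $1$ on $(\frac23,1)$. Predictions are thus uniform in both groups.

The interval $(0,\frac35)$ is a hill of $f_0$ with base $0$ and top $\frac23$. It is also a valley of $f_1$ with rim $1$ and floor $\frac13$. The resulting trap has depth $\frac13$, and every coupling gives it mass at least $\frac35+\frac35-1>0$. By Lemma 5, $\epsilon^*\ge\frac13$.

We next show that climbers who are not trapped can reach their summits together. We use the following classical result.

**Mountain climbing theorem** (Whittaker 1966; Goodman, Pach and Yap 1989). *Let $y_1,\dots,y_k:[0,1]\to[p,q]$ be continuous and piecewise linear, with $y_a(0)=p$ and $y_a(1)=q$. There are continuous piecewise linear maps $\alpha_a:[0,1]\to[0,1]$, fixing $0$ and $1$, such that all the functions $y_a\circ\alpha_a$ are equal.*

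The theorem is usually stated for two functions. The general case follows by induction, because the common profile of two climbers again satisfies the hypothesis. Flat pieces cause no difficulty, since the other climbers can wait while one is crossed.

**Lemma 6.** *If $0\le\epsilon<\epsilon'$, then $\{c\le\epsilon\}$ lies in a single connected component of $\{\Delta<\epsilon'\}$.*

*Proof.* Fix a tuple $\mathbf x^+$ with $f_a(x_a^+)=1$ for all $a$. Given $\mathbf x$ with $c(\mathbf x)\le\epsilon$, we join it to $\mathbf x^+$.

Choose $\eta=1/N$ with $N$ an integer and $\epsilon+2\eta<\epsilon'$. Put $r=\epsilon/2+\eta$. A *state* is a pair $(\mathbf z,y)\in\mathcal X^k\times[0,1]$ such that $|f_a(z_a)-y|<r$ for all $a$. We call $y$ its altitude. Every state has $\Delta(\mathbf z)<2r<\epsilon'$. Rounding the midpoint of the largest and smallest $f_a(x_a)$ to the nearest multiple of $\eta$ gives a state $(\mathbf x,y_0)$.

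Consider intervals $[p,q]\subseteq[0,1]$ that contain $y_0$ and whose endpoints are multiples of $\eta$. Call such an interval *explored* if both altitudes $p$ and $q$ can be reached from $(\mathbf x,y_0)$ by paths of states with altitudes in $[p,q]$. The interval $[y_0,y_0]$ is explored. Let $[p,q]$ be a maximal explored interval, and let $D_a$ be the component of $\{p-r<f_a<q+r\}$ containing $x_a$.

*Claim. Every state $(\mathbf z,y)$ with $y\in\{p,q\}$ and $\mathbf z\in\prod_aD_a$ can be reached through altitudes in $[p,q]$.*

By symmetry, suppose $y=q$. Take a state $(\mathbf z',p)$ that can be reached in this way. Then $z'_a\in D_a$ for all $a$. Consider
$$C_a=\{(z,y')\in D_a\times[p,q]:|f_a(z)-y'|<r\}.$$
This set contains the graph over $D_a$ of $f_a$ clipped to $[p,q]$, and its fibres over $D_a$ are intervals, so it is connected. It is also open in the convex set $\mathcal X\times[p,q]$. It therefore contains a polygonal path from $(z'_a,p)$ to $(z_a,q)$. The mountain climbing theorem reparametrizes these $k$ paths so that their altitudes agree. The result is a path of states from $(\mathbf z',p)$ to $(\mathbf z,q)$, which proves the claim.

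Suppose $q<1$. If every $D_a$ contained a point $z_a$ with $f_a(z_a)>q+\eta-r$, then $(\mathbf z,y)$ would be a state for all $y\in[q,q+\eta]$. By the claim, $[p,q+\eta]$ would be explored. Hence some group $a$ satisfies
$$f_a\le q+\eta-r\quad\text{on }D_a.\tag{1}$$
Since $q+\eta-r\le q$, the set $D_a$ is closed as well as open in $\{f_a>p-r\}$, so it is a component of that set. By (1) it is not all of $\mathcal X$, which forces $p-r\ge0$. Thus $p>0$, and $D_a$ is a hill with base $p-r$.

Symmetrically, if $p>0$, then $q<1$ and some $D_b$ is a valley with rim $q+r$ such that
$$f_b\ge p-\eta+r\quad\text{on }D_b.\tag{2}$$

So if $[p,q]\ne[0,1]$, both (1) and (2) hold. If $a=b$, they make $D_a$ a nonempty proper subset of $\mathcal X$ that is open and closed, which is impossible. If $a\ne b$, then $D_a$ and $D_b$ form a trap containing $\mathbf x$ of depth at least $2r-\eta>\epsilon$. This contradicts $c(\mathbf x)\le\epsilon$.

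Therefore $[p,q]=[0,1]$ and every $D_a$ is $\mathcal X$. The claim now gives a path to $(\mathbf x^+,1)$. ∎

It remains to turn a connected set of tuples into a model. The model must spend some probability travelling through the set, yet it must reproduce each $\mu_a$ exactly.

**Lemma 7.** *Let $\pi$ be a coupling whose support lies in an open set $O\subseteq\mathcal X^k$.*

*(i) If $O$ is connected, some continuous model has $G(u)\in O$ for all $u$.*

*(ii) In any case, for every small $\theta>0$, some continuous model has $\Pr(G(U)\notin O)\le\theta$.*

*In both cases $U$ is standard Gaussian in dimension $kd+1$. If the densities are Lipschitz, then so is $G$, with constant $O(1/\theta)$ in case (ii).*

*Proof.* We use $kd+1$ independent uniform latent variables. They are obtained from Gaussian ones by applying the normal CDF, which is Lipschitz.

*Step 1: reduction to a torus.* The successive conditional CDFs of $\mu_a$ define a homeomorphism of $\mathcal X$ that carries $\mu_a$ to the uniform law (M. Rosenblatt 1952). If the density is Lipschitz, this triangular map is Lipschitz and its $i$th coordinate increases in $x_i$ at a rate bounded below. Its inverse is then Lipschitz too. We may therefore assume that every $\mu_a$ is uniform.

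Let $\mathbb T=(\mathbb R/2\mathbb Z)^d$. Replacing each coordinate by its distance to $2\mathbb Z$ folds $\mathbb T$ onto $\mathcal X$ and carries the uniform law to the uniform law. Lift $\pi$ to $\mathbb T^k$ by giving its $kd$ coordinates independent fair signs. The preimage of $O$ is the union of $2^{kd}$ reflected copies of $O$. Two copies that differ in one sign intersect, because the support of $\pi$ has a point where that coordinate is $0$. So the preimage is connected if $O$ is. From now on, $\pi$ and $O$ denote these lifts.

*Step 2: a grid.* Let $\Lambda\subset\mathbb T$ be the grid graph of mesh $\eta=2/N$, and let $E$ be its edge set. An edge of the grid $\Lambda^k$ moves one group $a$ along one edge $e\in E$. We say that it *lies above* $(a,e)$. Distances in this proof are in the maximum norm.

Round a sample from $\pi$ to the nearest point of $\Lambda^k$. Then add to each coordinate an independent uniform element of $\{-\eta,0,\eta\}$. The resulting law $\pi_1$ has uniform marginals on $\Lambda$. Above every $(a,e)$ lies an edge whose two endpoints have positive mass under $\pi_1$.

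Call a grid point *safe* if the closed ball of radius $\eta$ around it lies in $O$. For small $\eta$, the support of $\pi_1$ is safe. We now choose a connected induced subgraph $\Gamma$ of $\Lambda^k$ containing this support. In case (ii), take $\Gamma=\Lambda^k$.

In case (i), cover the support of $\pi$ by finitely many closed balls in $O$ and join them by paths in $O$. This gives a compact connected set $K\subset O$. Let $\Gamma$ consist of the grid points within $2\eta$ of $K$. The grid points within $2\eta$ of one point form a connected box, and nearby points have overlapping boxes, so $\Gamma$ is connected. For small $\eta$, all of $\Gamma$ is safe. In either case, $\eta$ is now fixed.

*Step 3: mass on every vertex.* Consider $(1-\theta)\pi_1+\theta\operatorname{Unif}(\Gamma)$. Its $a$th marginal differs from the uniform law by $\theta$ times a fixed signed measure of total mass zero. Since $\Lambda$ is connected, this error can be cancelled by moving mass $O(\theta)$ along edges $e\in E$. Make each move along an edge above $(a,e)$ with both endpoints in the support of $\pi_1$. This leaves the other marginals unchanged.

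For small $\theta$ we obtain a law $\pi_2$ on $\Gamma$ with uniform marginals. It has mass at least $\theta/|\Gamma|$ at each vertex and total mass at most $\theta$ outside the support of $\pi_1$.

*Step 4: a tour.* Fix a walk that traverses every edge of $\Gamma$, and put $\kappa=\theta/(k|E||\Gamma|)$. For each $(a,e)$, divide time $\kappa$ equally among the traversals of edges above $(a,e)$, and perform each at constant speed. Charge each half of a traversal to the nearer endpoint. All the charges together equal $\theta/|\Gamma|$. We can therefore pause once at each vertex for its mass under $\pi_2$ minus its charges. This defines a path $\gamma:[0,1]\to\mathbb T^k$ with Lipschitz constant $O(1/\theta)$.

For uniform $\tau\in[0,1]$, the law of $\gamma_a(\tau)$ is
$$\operatorname{Unif}(\Lambda)+\kappa\sum_{e=\{w,w'\}\in E}\Big(\operatorname{Unif}(e)-\tfrac12\delta_w-\tfrac12\delta_{w'}\Big),$$
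where $\operatorname{Unif}(e)$ is uniform on the segment $e$. This law is invariant under translation by $\Lambda$.

Let $Z$ be independent of $\tau$ and uniform on $[-\eta/2,\eta/2]^{kd}$, and set $G=\gamma(\tau)+Z$. Adding an independent uniform element of $\Lambda$ does not change the law of $\gamma_a(\tau)$, and that element plus $Z_a$ is uniform on $\mathbb T$. Hence every $G_a$ is uniform on $\mathbb T$.

Finally, $G$ is within $\eta$ of the vertex to which time $\tau$ is assigned, and that vertex has law $\pi_2$. It is always safe in case (i), and it is safe with probability at least $1-\theta$ in case (ii). ∎

The three lemmas combine to give our main result.

**Theorem 8.** *For every predictor with demographic parity,*
$$\epsilon^*=\min_{\text{couplings }\pi}\ \operatorname*{ess\,sup}_{\mathbf x\sim\pi}\ c(\mathbf x)\ \le\ \frac12 .$$
*For every $\epsilon'>\epsilon^*$, the predictor is $\epsilon'$-fair in a continuous model with $kd+1$ Gaussian latent variables. This model is Lipschitz if the densities are.*

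*Proof.* Since $\{c>\epsilon\}$ is open, the couplings that give it mass zero form a closed set. These sets are nested, so the minimum is attained by compactness. Call it $m$.

Lemma 5 gives $\epsilon^*\ge m$. Conversely, an optimal coupling is supported in the closed set $\{c\le m\}$. For $\epsilon'>m$, Lemma 6 places this set in one component $O$ of $\{\Delta<\epsilon'\}$. This component is open, so Lemma 7(i) supplies the model.

For the last inequality, use the parity coupling. Suppose a tuple has all predictions equal to $y$ and lies in a trap. Then $v\le y\le t$, so the depth is at most $\min(y,1-y)\le\frac12$. ∎

## 3 Algorithms in Continuous Models

### Preserving Group Ordering

Let $s_a:\mathcal X\to\mathbb R$ be continuous unfair scores whose level sets have Lebesgue measure zero. Let $F_a$ be the CDF of $s_a$ under $\mu_a$. Listing 2 of Rosenblatt and Witter sends each person's percentile within their group to the same percentile of the whole population. Measured in percentiles, its output is
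$$f_a=F_a\circ s_a .$$
We call this the *percentile repair*. It is uniform on $[0,1]$ in every group.

A score has a *false summit* if the top of one of its hills is below its maximum. It has a *false valley* if the floor of one of its valleys is above its minimum.

**Theorem 9.** *Fix the scores $(s_a)_a$.*

*(i) If there are groups $a\ne b$ such that $s_a$ has a false summit and $s_b$ has a false valley, then the supremum over populations of the gap of the percentile repair is $\frac12$.*

*(ii) Otherwise, the gap is $0$ for every population.*

*Proof.* Each $F_a$ is continuous, and it is strictly increasing on the range of $s_a$. So $s_a$ and $f_a$ have the same hills and valleys.

A trap of positive depth has $t<1$ and $v>0$. It thus requires a false summit and a false valley in different groups. In case (ii) we get $c=\Delta$, and the parity coupling gives $\epsilon^*=0$ by Theorem 8.

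For (i), take a hill $H$ of $s_a$ with base $l$ and top $t<\max s_a$. Take a valley $V$ of $s_b$ with rim $h$ and floor $v>\min s_b$. For small $\eta>0$, let $\mu_a$ be the mixture of three laws with continuous densities: one concentrated on $H$, one concentrated on $\{s_a>t\}$, and the uniform law. Give them weights $\frac12+\eta$, $\frac12-2\eta$ and $\eta$. Define $\mu_b$ in the same way from $V$ and $\{s_b<v\}$. Then
$$F_a(l)\le\eta,\quad F_a(t)\le\tfrac12+2\eta,\quad F_b(v)\ge\tfrac12-2\eta,\quad F_b(h)\ge1-\eta .$$
For the repaired predictor, $H$ and $V$ form a trap of depth at least $\frac12-3\eta$. Every coupling gives it positive mass, since $\mu_a(H)+\mu_b(V)>1$. Theorem 8 yields $\frac12-3\eta\le\epsilon^*\le\frac12$. ∎

Case (ii) includes scores that are monotone in each feature, scores that are all convex, and scores that are all concave. Case (i) includes the group-blind score $(x_1-0.4)(x_2-0.3)$, which has a false summit at $(0,0)$ and a false valley at $(1,0)$.

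When the gap is positive, a different order-preserving algorithm cannot restore fairness.

**Corollary 10.** *If the percentile repair has a positive gap, then no predictor $\varphi_a\circ s_a$ with strictly increasing $\varphi_a$ is counterfactually fair in any continuous model.*

*Proof.* Such a predictor would have a common CDF $F$ in all groups, and $F\circ\varphi_a=F_a$. Applying $F$ to its predictions would make the percentile repair counterfactually fair in the same model. ∎

The corollary covers the least-squares optimal predictor under demographic parity (Chzhen et al. 2020; Le Gouic, Loubes and Rigollet 2020), with $s_a$ the regression function. Proposition 9 of Rosenblatt and Witter exhibits a conflict between fairness and ordering in one model with dependent individuals. Here the conflict holds in all continuous models at once, and no dependence between individuals is needed.

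### Exempting a Few Individuals

One might accept a model in which a small fraction of individuals exceed the tolerance. Let $\delta_L(\epsilon)$ be the infimum of $\Pr(\Delta(G(U))>\epsilon)$ over models in which $U$ is standard Gaussian, of any finite dimension, and $G$ is $L$-Lipschitz in the Euclidean norms. The behavior of this quantity changes at the gap.

**Theorem 11.** *Suppose the densities are Lipschitz. If $\epsilon>\epsilon^*$, then $\delta_L(\epsilon)=0$ for all large $L$. If $0<\epsilon<\epsilon^*$, then $\delta_L(\epsilon)=\Theta(1/L)$ as $L\to\infty$. The implied constants depend only on the predictor, the population and $\epsilon$.*

*Proof.* The first statement is part of Theorem 8. The bound $O(1/L)$ follows from Lemma 7(ii), applied to the parity coupling and the open set $\{\Delta<\epsilon\}$.

For the lower bound, let $\epsilon<\epsilon^*$. By Theorem 8, every coupling gives positive mass to $\{\Delta>\epsilon\}$ or to a trap deeper than $\epsilon$. For an open set $W$, the condition $\pi(W)>\beta$ is open in $\pi$. By compactness, there are $\beta>0$ and a finite list of these sets such that every coupling gives mass more than $\beta$ to one of them. By Lemma 5 and uniform continuity, there is $\rho>0$ such that $\Delta>\epsilon$ within distance $\rho$ of the boundary of each listed trap.

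Apply this to the law of $G(U)$. If the set is $\{\Delta>\epsilon\}$, we are done. Otherwise it is a trap $W$, and $S=G^{-1}(W)$ has probability $w\in[\beta,\mu_a(H)]\subset(0,1)$.

Suppose $u\notin S$ is at distance less than $\rho/L$ from some $u'\in S$. The segment from $G(u')$ to $G(u)$ meets the boundary of $W$, so $\Delta(G(u))>\epsilon$. The Gaussian isoperimetric inequality (Borell 1975) says that the $r$-neighborhood of a set of probability $w$ has probability at least $\Phi(\Phi^{-1}(w)+r)$, where $\Phi$ is the normal CDF. Therefore
$$\Pr(\Delta(G(U))>\epsilon)\ \ge\ \Phi\big(\Phi^{-1}(w)+\rho/L\big)-w .$$
This is $\Omega(1/L)$, because $w$ stays in a fixed compact subset of $(0,1)$. ∎

### Many Groups

Each trap involves only two groups, which suggests auditing groups in pairs. This is not enough.

**Theorem 12.** *Let $d=1$, let every $\mu_a$ be uniform, and let the predictor be piecewise linear with rational knots. Deciding whether $\epsilon^*=0$ takes polynomial time for each fixed $k$, and is NP-hard when $k$ is part of the input. For arbitrarily large $k$, there are instances with a positive gap in which every $k-1$ groups have gap zero.*

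*Proof.* By Theorem 8, $\epsilon^*=0$ exactly when some coupling has equal predictions and avoids all traps of positive depth.

*Fixed $k$.* Cut the range at the heights of all knots. This leaves single heights and open *bands*. Up to null sets, the preimage of each is a union of linear segments of the predictor. Given a prediction in a band, the conditional probabilities of these segments do not depend on its value.

Tops and floors are knot heights. If a trap of positive depth contains a tuple with common prediction $y$, then $l<v\le y\le t<h$. It therefore contains the whole product of the segments involved. Lowering $l$ and raising $h$ to the nearest knot heights changes neither $t$ nor $v$, so only polynomially many traps need checking.

For each band or height of positive probability, it remains to couple $k$ finite distributions while avoiding known pairs of segments. This is a linear program of polynomial size.

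*The reduction.* We reduce from 3-coloring a graph with $k\ge2$ edges. Assign two indices to each vertex, $n$ indices in all. Encode the color of a vertex by one of three sign patterns on its indices. We use heights in $[-n,n]$ and rescale at the end.

For $z\in\{\pm1\}^n$, let the *ridge* $P_z$ move monotonically between the successive heights
$$0,\ -z_1,\ z_1,\ -2z_2,\ 2z_2,\ \dots,\ -nz_n,\ nz_n,$$
and then rise to $n$ if it is not there already. For $i-1<w\le i$, it behaves as follows.

| | $z_i=1$ | $z_i=-1$ |
|---|---|---|
| Greatest height before first reaching $-w$ | $i-1$ | $i$ |
| Least height before first reaching $w$ | $-i$ | $-(i-1)$ |

Create one group for each edge. Each of the six proper colorings of its endpoints fixes four signs. Complete these to $z^+$ using $+1$ everywhere else, and to $z^-$ using $-1$. The *block* of this coloring consists of $P_{z^+}$ reversed, then a plateau at height $0$, then $P_{z^-}$. The group's predictor consists of its six blocks followed by a monotone *ramp* from $n$ to $-n$.

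Let $B=O(n^2)$ bound the number of unit changes of height in the blocks of any group. Make each linear, with width $\lambda=1/(4nk^2B)$. Make the ramp linear between integer heights, with widths chosen so that the full preimage of each interval $(j,j+1)$ has length $kB\lambda$. The sloping parts then have total length $1/(2k)$. Divide the remaining length equally among the six plateaus. The predictor satisfies demographic parity.

*Graphs that are not 3-colorable.* Under any coupling, all groups are on plateaus with probability at least $\frac12$. Two groups must then disagree on the color of a shared vertex, and hence on some sign $z_i$. By the table, one is on a hill with base $-i$ and top $i-1$. The other is in a valley with rim $i$ and floor $-(i-1)$. This trap has depth $1$, so $\epsilon^*\ge1/(2n)$ after rescaling.

*Graphs that are 3-colorable.* Draw a common prediction. If it is not an integer, each group is off its ramp with conditional probability at most $1/k$, so we can make these $k$ events disjoint. A hill containing a ramp point has top $n$, and a valley containing one has floor $-n$. No trap of positive depth is entered.

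The only other case with positive probability is prediction $0$. Take a proper coloring, permute its colors uniformly at random, and put each group at a uniform point of the corresponding plateau. This gives the correct marginals. Let $z$ encode the permuted coloring.

Suppose two of the chosen points lie in a trap, so that $l<0<h$. For each $i$, each chosen plateau has an adjacent ridge whose $i$th sign is $z_i$. By the table, $t$ is at least the greatest height of $P_z$ before it reaches $l$. Likewise, $v$ is at most the least height of $P_z$ before it reaches $h$. If $P_z$ reaches $h$ first, then $t\ge h$. Otherwise $v\le l$. In both cases the depth is not positive, so $\epsilon^*=0$.

This last argument applies to any subset of groups whose edges form a 3-colorable graph. A wheel with an odd rim is not 3-colorable, but becomes so when any edge is deleted. This proves the final statement. ∎

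## 4 Conclusion

With a free choice of causal model, demographic parity is enough for counterfactual fairness. With a continuous model, the groups must also be coupled without matching a hill in one to an incompatible valley in another. We showed that this condition determines the counterfactual gap, which can approach half the range of the predictor even for an order-preserving repair. Certifying a predictor below its gap requires disconnected latent types or discontinuous structural equations.

The gap is an infimum, and we have not determined when it is attained. Our lower bounds apply to invertible models such as normalizing flows, but the models we construct are not invertible. Finding the gap for that smaller class remains open.
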